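\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Tc{\mathcal{T}}
\def\1{\mathbf{1}}

\title{Contracting when the shutdown date cannot be verified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must the date of a shutdown be verifiable for its risk to be shared optimally? In the Holmström--Milgrom model with CARA utilities, quadratic effort cost and an independent exponential shutdown time, Martin and Villeneuve found an optimal wage that is linear in final output and in the lifetime of the project. We determine exactly when verifying final output alone is enough to reach their value. The agent may send costless messages in continuous time, the principal may randomize publicly at finitely many fixed dates, and no cap is placed on effort or penalties. Let $\kappa$ be the cost parameter and $\gamma_A,\gamma_P$ the risk aversions. If $\kappa\gamma_A+\kappa^2\gamma_P(\gamma_P+2\gamma_A)\le1$, one dated forecast attains the value. If this fails but $\kappa\gamma_A\le1$, the value is not attained and deterministic mechanisms stay away from it, yet rare random tests approach it. If $\kappa\gamma_A>1$, all mechanisms stay away from it. Our lower bound rests on Brownian local time, and it has the exact order $T^2$ as the horizon $T$ shrinks with the probability of shutdown held fixed.
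\end{abstract}

\section{Introduction}

When a plant is closed by an epidemic, a fire or a public order, its manager knows it at once. A distant owner, or a court, may only have the accounts drawn up at the end of the year. These accounts say how much was produced, but not on which day production stopped. A clause that depends on this day must then rely on the manager's word. This paper asks whether his word can be made reliable, and at what cost.\\

The question does not arise in the model of Holmström and Milgrom \cite{HM}, where the optimal wage uses final output only. Martin and Villeneuve \cite{MV} added an exogenous time $\tau$ at which output freezes. They showed that the optimal wage becomes
\[
W^*=w^*+Z^*X_T+\mu\,(T\wedge\tau)
\]
for explicit constants $w^*,Z^*,\mu$, where $X_T$ is output at the maturity $T$. Their result thus reduces the whole path of output to two numbers. The published version \cite{MV2} also treats a controlled intensity and a structural shutdown. Random horizons are studied by Lin, Ren, Touzi and Yang \cite{LRTY}, and breakdowns by Bonatti, Cetemen and Toikka \cite{BCT}. In all these works the path of output is contractible.

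The value of reports by a better informed agent has been studied since Dye \cite{Dye} and Melumad and Reichelstein \cite{MR}, and Deb, Pai and Said \cite{DPS} use the timing of forecasts as a screening device. The models closest to ours are those in which the agent privately sees the date of an event: a breakthrough in Green and Taylor \cite{GT}, the expiry of a project in Madsen \cite{Madsen}, a setback in Feng, Taylor, Westerfield and Zhang \cite{FTWZ}. There the principal can terminate the project. In Mookherjee and Png \cite{MP} and in Varas, Marinovic and Skrzypacz \cite{VMS}, she can inspect at random. Our principal can do neither. She talks with the agent and then observes $X_T$.\\

Within the model of \cite{MV} with constant intensity, we find the exact set of parameters for which the two numbers can be reduced to one. We are not aware of an earlier result on this question. We allow arbitrary messages in continuous time and public randomization at finitely many fixed dates, with no cap on effort or penalties. There are three regimes, and their boundaries depend neither on the horizon nor on the intensity.

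When $\mu\le0$, the agent would like to announce the shutdown early. This is easy to prevent, because only an agent whose output is frozen can forecast $X_T$ exactly.

When $\mu>0$, he would like to announce it late. He can then report an invented path that returns to his true level of output, and we show that no deterministic mechanism can approach the value of \cite{MV}. An active agent, however, can still move output. With small probability, the principal can therefore run a \emph{drill}: she draws a periodic set of levels at random and announces a heavy penalty if $X_T$ ends near it. If $\kappa\gamma_A\le1$, a drill is arbitrarily cheaper for an active agent than for one who conceals a shutdown, and the loss can be made arbitrarily small.

Our main result is that nothing of this kind works when $\kappa\gamma_A>1$. The loss is then bounded below uniformly over message spaces, numbers of random draws, wage functions and effort levels.

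Some ingredients are classical. Rare and heavy penalties go back to Becker \cite{Becker} and Mirrlees \cite{Mirrlees}, and Rahman \cite{Rahman} uses random tests to discipline unverifiable reports. Our treatment of the agent's first-order condition by a change of measure is in the spirit of Cvitanić, Wan and Zhang \cite{CWZ}. What we add is the drill, the local time inequality of Lemma \ref{lem:key}, and the fact that they meet at the same threshold.\\

Section \ref{sec:model} sets up the model. Section \ref{sec:bench} shows that a nearly optimal wage must be close to $W^*$. Section \ref{sec:main} states the main results and builds the two mechanisms. Section \ref{sec:lower} proves the lower bound. Two technical lemmas are proved in the Appendix.

\section{The Model}\label{sec:model}

Technology and preferences are those of \cite{MV}. The parameters $\gamma_A,\gamma_P,\kappa,\lambda,T$ are positive. By translation, we take initial output and the agent's monetary reservation utility to be $0$.

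\subsection{Probability setup}

Under $\P^0$, a canonical product space carries the following independent objects:
\begin{itemize}
\item a Brownian motion $B$ and an exponential time $\tau$ of rate $\lambda$;
\item public signals $\xi=(\xi_1,\dots,\xi_n)$, independent and uniform on $[0,1]$, where $\xi_i$ is published at a fixed date $t_i$ and $0\le t_1<\dots<t_n$;
\item a uniform variable $U$, which the agent may use to randomize.
\end{itemize}
A date $t_i>T$ stands for a lottery drawn after all communication has ended. Let $\Fc_t$ be generated by $U$, $(B_s)_{s\le t}$ and the signals published by time $t$. We write $\mathbb F=(\Fc_t)$, and $\mathbb G$ for its progressive enlargement by $\tau$. Filtrations are completed when needed. The lifetime, the shutdown indicator and output are
\[
\sigma=T\wedge\tau,\qquad N_t=\1_{\tau\le t},\qquad X_t=B_{t\wedge\tau}.
\]

An \emph{effort} is a bounded real $\mathbb F$-predictable process $a$. The bound may depend on $a$; this is how we render the convention of \cite{MV} that the cap on effort is as large as needed. We set
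\[
L^a_t=\exp\Big(\int_0^ta_s\,dB_s-\frac12\int_0^ta_s^2\,ds\Big),\qquad \frac{d\P^a}{d\P^0}=L^a_\sigma,\qquad c_t=\frac\kappa2\int_0^ta_s^2\,ds .
\]
Under $\P^a$, the law of $(\tau,\xi,U)$ is unchanged, and $B^a_t=B_t-\int_0^{t\wedge\tau}a_s\,ds$ is a Brownian motion independent of this triple. We shall often use
\begin{equation}\label{eq:Gamma}
\beta=\kappa\gamma_A-1,\qquad \Gamma_t=L^a_t\,e^{\gamma_Ac_t}=\exp\Big(\int_0^ta_s\,dB_s+\frac\beta2\int_0^ta_s^2\,ds\Big).
\end{equation}

\subsection{Principal-Agent Problem}

A \emph{mechanism} consists of the number $n\ge0$ and the dates of the signals, a Polish message space, and a real Borel function $w$. The agent produces a càdlàg path of messages $m=(m_t)_{t\le T}$ and is paid
\[
W=w(m,\xi,X_T).
\]
The mechanism is \emph{deterministic} if $n=0$. Replies of the principal that are functions of past messages and signals need no separate notation, since the agent can compute them.

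A \emph{strategy} is an effort $a$ together with a Borel message rule $m=\mathsf m(X,N,\xi,U)$. The rule is non-anticipative: $m_t$ depends only on $U$, $(X_s,N_s)_{s\le t}$ and the signals published by $t$. The agent minimizes his disutility
\[
\E^a\big[e^{-\gamma_A(W-c_\sigma)}\big]=\E^0\big[\Gamma_\sigma e^{-\gamma_AW}\big].
\]
An \emph{arrangement} is a mechanism together with an optimal strategy that satisfies the participation constraint, meaning that its disutility is $e^{-\gamma_Ay}$ for some $y\ge0$. The principal's certainty equivalent is
\[
V=-\frac1{\gamma_P}\log\E^a\big[e^{-\gamma_P(X_T-W)}\big]\in[-\infty,\infty).
\]

\section{The full verification benchmark}\label{sec:bench}

Introduce the constants
\[
k=\frac1\kappa,\qquad S=\gamma_A+\gamma_P+k,\qquad Z^*=\frac{\gamma_P+k}{S},\qquad a^*=kZ^*,\qquad \alpha=\frac{k-\gamma_A}{2}(Z^*)^2,
\]
\[
\rho=\frac{\gamma_P}{\gamma_A+\gamma_P},\qquad \gamma=\rho\gamma_A,\qquad r=\frac{\gamma_P}{\gamma_A},\qquad C=\frac{k-\gamma_AZ^*}{2}.
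\]
When $X$ and $N$ are contractible, Martin and Villeneuve \cite[Section 4]{MV} prove that the optimal effort is $a^*$, and that the principal's certainty equivalent and the optimal wage are
\begin{equation}\label{eq:MV}
V^*=-\frac1\gamma\log\E^0\big[e^{-\gamma C\sigma}\big],\qquad W^*=w^*+Z^*X_T+\mu\sigma,
\end{equation}
with $w^*=-\rho V^*$ and $\mu=\rho C-\alpha$. In their notation, $w^*=K_0^*$ and $c_1+c_2=-\gamma_PC$. Since $2\mu=k(\rho-(Z^*)^2)+\gamma_AZ^*(Z^*-\rho)$, reduction to a common denominator gives
\begin{equation}\label{eq:mu}
\mu=\frac{\gamma_Ak^3}{2(\gamma_A+\gamma_P)S^2}\Big(\kappa\gamma_A+\kappa^2\gamma_P(\gamma_P+2\gamma_A)-1\Big).
\end{equation}
In particular, $\beta\ge0$ implies $\mu>0$. The \emph{loss} of an arrangement is $\Lc=V^*-V$.

\begin{Remark}\label{rem:linear}
Under $\P^a$ and conditionally on $\tau$, the process $\exp(\gamma_A(c_t-Z^*X_t+\alpha t))$ has relative drift $\frac12\gamma_A\kappa(a_t-a^*)^2$ on $[0,\sigma]$. Hence $a^*$ is a best reply to every wage $Z^*X_T+f(\sigma)$ with $f$ bounded, and its disutility is $\E^0[e^{-\gamma_A(f(\sigma)+\alpha\sigma)}]$. For $W^*$ this equals $1$.
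\end{Remark}

\subsection{A formula for the loss}

Fix an arrangement and set
\[
z=\kappa a,\qquad b=a-\gamma_P(1-z),\qquad I=\int_0^\sigma(z_t-Z^*)^2dt,\qquad J^*=e^{-\gamma(C\sigma-V^*)}.
\]
Define the positive random variable $J$ by
\begin{equation}\label{eq:J}
W=y+\int_0^\sigma z_t\,dX_t+\frac{\gamma_A-k}{2}\int_0^\sigma z_t^2\,dt-\frac1{\gamma_A}\log J .
\end{equation}
The wage $W^*$ corresponds to $y=0$, $z=Z^*$ and $J=J^*$. Let $R$ be the probability with $dR=J^*d\P^b$, and let $\hat J=J/J^*$.

\begin{Lemma}\label{lem:identity}
We have $\E^R[\hat J]=1$ and
\begin{equation}\label{eq:identity}
e^{\gamma_P\Lc}=e^{\gamma_Py}\,\E^R\big[\hat J^{-r}e^{\gamma_PSI/2}\big].
\end{equation}
Consequently $\Lc\ge0$, and $\Lc=0$ implies $W=W^*$ almost surely.
\end{Lemma}

\begin{proof}
Let $\Q$ be the probability with $\P^0$-density $\Gamma_\sigma e^{-\gamma_A(W-y)}$. By \eqref{eq:Gamma} and \eqref{eq:J}, this density equals $JL^{-\beta a}_\sigma$.

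Let $h$ be an effort such that $\int_0^\sigma h\,dX$ is bounded. The agent may use $a+\varepsilon h$ with the same message rule, which leaves the random variable $W$ unchanged. Differentiating his disutility at $\varepsilon=0$ gives
\[
\E^\Q\Big[\int_0^\sigma h_t\,(dX_t+\beta a_t\,dt)\Big]=0 .
\]
Take $h=\1_F\1_{(s,t]}$ with $F\in\Fc_s$, switched off when $|B|$ first reaches a given level. On $\{\tau>s\}$, every event of $\mathcal G_s$ agrees with an event of $\Fc_s$. It follows that $\tilde B=X+\beta\int_0^{\cdot\wedge\tau}a_t\,dt$ is a $(\Q,\mathbb G)$-local martingale, with bracket $t\wedge\tau$. The ratio $L^b_\sigma/L^{-\beta a}_\sigma$ is the stochastic exponential of $\int(b+\beta a)\,d\tilde B$, whose integrand is bounded. Therefore
\[
\E^R[\hat J]=\E^b[J]=\E^\Q\big[L^b_\sigma/L^{-\beta a}_\sigma\big]=1 .
\]

Next, substitute $dX=a\,dt+dB^a$ in \eqref{eq:J} and use the identity
\[
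kz-\frac{k+\gamma_A}2z^2-\frac{\gamma_P}2(1-z)^2=C-\frac S2(z-Z^*)^2 .
\]
This gives
\[
L^a_\sigma\, e^{-\gamma_P(X_T-W)}=L^b_\sigma\,e^{\gamma_Py}\,e^{-\gamma_PC\sigma+\gamma_PSI/2}J^{-r}.
\]
As $(J^*)^{1+r}=e^{-\gamma_P(C\sigma-V^*)}$, taking expectations proves \eqref{eq:identity}. By Jensen's inequality its right-hand side is at least $1$, and equality forces $y=0$, $I=0$ and $\hat J=1$.
\end{proof}

\subsection{Nearly optimal arrangements}

Fix $T_0\ge T$. Here $K$ denotes a finite constant that depends only on $(\gamma_A,\gamma_P,\kappa,T_0)$ and may change from line to line. Let $\Gamma^*$, $b^*$ and $R^*$ be the objects associated with the effort $a^*$, and set
\[
\Delta=\gamma_A|W-W^*|+\big|\log(\Gamma_\sigma/\Gamma^*_\sigma)\big| .
\]

\begin{Lemma}\label{lem:stab}
If $\Lc\le1$, then
\[
\E^0[\Delta\wedge1]\le K\sqrt\Lc\qquad\text{and}\qquad \E^0\big[\Gamma_\sigma(e^{-\gamma_AW}-e^{-\gamma_AW^*})^+\big]\le K\sqrt\Lc .
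\]
\end{Lemma}

\begin{proof}
We draw three estimates from Lemma \ref{lem:identity}. First, $y\le\Lc$. Second, Hölder's inequality gives
\[
\E^R\big[e^{\gamma SI/2}\big]\le\E^R\big[\hat J^{-r}e^{\gamma_PSI/2}\big]^{1/(1+r)}\,\E^R[\hat J]^{r/(1+r)}\le e^{\gamma\Lc},
\]
so that $\E^R[I]\le2\Lc/S$. Third,
\[
\E^R\big[(\log\hat J)^2\wedge1\big]\le K\,\E^R\big[\hat J^{-r}-1+r(\hat J-1)\big]\le K(e^{\gamma_P\Lc}-1)\le K\Lc .
\]
Since $b-b^*=(k+\gamma_P)(z-Z^*)$, formulas \eqref{eq:Gamma} and \eqref{eq:J} show that
\[
\Delta\le K\Big(y+\Big|\int_0^\sigma(z_t-Z^*)\,dB^b_t\Big|+I+\sqrt I+|\log\hat J|\Big).
\]
Under $R$ and conditionally on $\tau$, $B^b$ is a Brownian motion. Itô's isometry then yields $\E^R[\Delta^2\wedge1]\le K\Lc$.

The squared Hellinger distance $\int(\sqrt{dR}-\sqrt{dR^*})^2$ is at most the relative entropy of $R$ with respect to $R^*$, which is $\frac12(k+\gamma_P)^2\E^R[I]$. As $dR^*\le2\,dR+2(\sqrt{dR}-\sqrt{dR^*})^2$, we get $\E^{R^*}[\Delta^2\wedge1]\le K\Lc$.

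Let $\Q^*$ be the probability with $\P^0$-density $\Gamma^*_\sigma e^{-\gamma_AW^*}$. The densities of $\P^0$ and $\Q^*$ with respect to $R^*$ are at most $Ke^{K|X_T|}$, because $|V^*|\le|C|T$. By the Cauchy--Schwarz inequality,
\[
\E^0[\Delta\wedge1]+\E^{\Q^*}[\Delta\wedge1]\le K\sqrt\Lc .
\]
Finally, $\Gamma_\sigma\min(e^{-\gamma_AW},e^{-\gamma_AW^*})\ge\Gamma^*_\sigma e^{-\gamma_AW^*}e^{-\Delta}$. With the participation constraint, this gives
\[
\E^0\big[\Gamma_\sigma(e^{-\gamma_AW}-e^{-\gamma_AW^*})^+\big]\le1-\E^{\Q^*}[e^{-\Delta}]\le\E^{\Q^*}[\Delta\wedge1].\qedhere
\]
\end{proof}

\section{Contracting under an unverifiable shutdown}\label{sec:main}

\subsection{Main results}

\begin{Theorem}\label{th:main}
In the model of Section \ref{sec:model}, the following holds for all $\lambda,T>0$.
\begin{enumerate}
\item[(i)] If $\kappa\gamma_A+\kappa^2\gamma_P(\gamma_P+2\gamma_A)\le1$, some arrangement has zero loss. Its mechanism is deterministic and uses one dated message.
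\item[(ii)] If $\kappa\gamma_A\le1<\kappa\gamma_A+\kappa^2\gamma_P(\gamma_P+2\gamma_A)$, the infimum of the loss over all arrangements is zero and is not attained. The infimum over arrangements with a deterministic mechanism is positive.
\item[(iii)] If $\kappa\gamma_A>1$, the infimum of the loss over all arrangements is positive.
\end{enumerate}
\end{Theorem}

By \eqref{eq:mu}, case (i) is the case $\mu\le0$. All the negative statements in Theorem \ref{th:main} are therefore consequences of the next result, which is proved in Section \ref{sec:lower}.

\begin{Theorem}\label{th:lower}
Assume $\mu>0$ and $T\le T_0$. Every arrangement has $\Lc>0$. Moreover,
\begin{equation}\label{eq:lower}
\Lc\ge\varepsilon_0\,\big(\lambda Te^{-\lambda T}\big)^2\,T^2
\end{equation}
whenever one of the following holds:
\begin{enumerate}
\item[(a)] $\kappa\gamma_A>1$;
\item[(b)] the effort chosen by the agent satisfies $|a|\le A$;
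\item[(c)] the mechanism is deterministic.
\end{enumerate}
The constant $\varepsilon_0>0$ depends only on $(\gamma_A,\gamma_P,\kappa,T_0)$ and, in case (b), on $A$.
\end{Theorem}

The two positive statements in Theorem \ref{th:main} are proved in the next two subsections.

\subsection{Showing that production has stopped}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
Messages are real numbers. Let $\vartheta=\inf\{t:m_t>0\}$. Set $\hat\sigma=\vartheta$ if $\vartheta\le T$ and $m_\vartheta=e^{X_T}$, and $\hat\sigma=T$ otherwise. In words, a declaration of shutdown counts only if it comes with a correct forecast of final output. The wage is
\[
W=w^*+Z^*X_T+\mu\hat\sigma .
\]
Consider any strategy. Under $\P^0$, condition on $\tau$ and on the information at the stopping time $\vartheta$. On $\{\vartheta<\sigma\}$, the increment $X_T-X_\vartheta$ is then Gaussian with positive variance, so the forecast is almost surely wrong. Hence $\hat\sigma\ge\sigma$ almost surely, under $\P^0$ and under $\P^a$. Since $\mu\le0$, we have $W\le W^*$. The rule $m_t=N_te^{X_t}$ achieves $W=W^*$. By Remark \ref{rem:linear}, this rule and the effort $a^*$ are optimal and satisfy the participation constraint. They give the principal $V^*$.
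\end{proof}

\subsection{Showing that production goes on}

In this subsection $\beta\le0<\mu$, so that $\alpha\ge0$. Set
\[
\omega=\frac{\gamma_A}{2\gamma_PkT},\qquad p=\frac{2\pi}\omega,\qquad\psi(x)=1+\cos(\omega x).
\]
In a \emph{drill} of size $M$, the principal publishes a uniform phase $\theta\in\R/p\mathbb Z$ and commits to deduct $M\psi(X_T-\theta)$ from the wage. If output is frozen, the drill multiplies the agent's expected disutility by
\[
\bar F_M=\frac1p\int_0^pe^{\gamma_AM\psi(x)}dx\ \ge\ e^{\gamma_AM}.
\]
An active agent can react. His problem is described by the following lemma, proved in the Appendix.

\begin{Lemma}\label{lem:pde}
There is a smooth function $v_M(t,x)$, $p$-periodic in $x$, with the following property. Given $\tau>t$, $X_t=x$ and the phase $\theta$, the minimum over efforts of
\[
\E^a\Big[\exp\Big(\gamma_A\big(c_\sigma-c_t-Z^*(X_T-x)+M\psi(X_T-\theta)\big)\Big)\Big]
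\]
is $e^{-\gamma_Av_M(t,x-\theta)}$. It is attained by $a_s=a^*+k\,\partial_xv_M(s,X_s-\theta)$, and $|\partial_xv_M|\le\omega M$.
\end{Lemma}

The counterpart of $\bar F_M$ for an active agent is thus $F_M(t)=\frac1p\int_0^pe^{-\gamma_Av_M(t,x)}dx$. It does not depend on current output.

\begin{Lemma}\label{lem:drill}
For every $t<T$, we have $F_M(t)/\bar F_M\to0$ as $M\to\infty$.
\end{Lemma}

\begin{proof}
All expectations are taken given $\tau>t$ and $X_t=0$. Because $\beta\le0$, formula \eqref{eq:Gamma} shows that for every effort $a$,
\begin{equation}\label{eq:trial}
e^{-\gamma_Av_M(t,-\theta)}\le\E^0\Big[\exp\Big(\int_t^\sigma a_s\,dX_s\Big)\,e^{-\gamma_AZ^*X_T}\,e^{\gamma_AM\psi(X_T-\theta)}\Big].
\end{equation}
Fix $\eta\in(0,p/4)$ and $\zeta>0$, and represent $\theta$ in $[-p/2,p/2]$. If $|\theta|\le2\eta$, take $a=0$. Otherwise, consider the space-time harmonic function
\[
f(s,x)=\exp\Big(\frac{\pi^2(s-t)}{8\eta^2}\Big)\cos\Big(\frac{\pi x}{2\eta}\Big).
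\]
Take $a_s=\zeta\,\partial_xf(s,X_s)$ until $X$ leaves $(-\eta,\eta)$, and $a_s=0$ afterwards. This effort is bounded. By Itô's formula, $\int_t^\sigma a\,dX=-\zeta$ if the exit has occurred by time $\sigma$. If it has not, then $\int_t^\sigma a\,dX\le\zeta f(T,0)$ and $\psi(X_T-\theta)\le\psi(\eta)<2$.

Let $\pi_M$ be the probability on $\R/p\mathbb Z$ with density proportional to $e^{\gamma_AM\psi}$. Averaging \eqref{eq:trial} over $\theta$ gives
\[
\frac{F_M(t)}{\bar F_M}\le\E^0\Big[e^{-\gamma_AZ^*X_T}\Big(\pi_M\big([X_T-2\eta,X_T+2\eta]\big)+e^{-\zeta}+\frac{e^{\zeta f(T,0)+\gamma_AM\psi(\eta)}}{\bar F_M}\Big)\Big].
\]
As $M\to\infty$, $\pi_M$ concentrates at $0$ and the last fraction tends to $0$. Hence
\[
\limsup_{M\to\infty}\frac{F_M(t)}{\bar F_M}\le\E^0\Big[e^{-\gamma_AZ^*X_T}\big(\1_{\operatorname{dist}(X_T,\,p\mathbb Z)\le2\eta}+e^{-\zeta}\big)\Big].
\]
The law of $X_T$ has no atom, so the right-hand side vanishes as $\eta\to0$ and $\zeta\to\infty$.
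\end{proof}

\begin{proof}[Proof that the infimum is zero in Theorem \ref{th:main} (ii)]
Fix $n\ge1$ and set
\[
h=\frac T{n+1},\qquad t_i=ih,\qquad\delta=e^{-\gamma_A\mu h}<1,\qquad\varepsilon=\frac1{\delta\bar F_M},\qquad w_0=w^*+2\mu h,
\]
with $M$ large enough that $\varepsilon<1$.

\emph{The mechanism.} Messages lie in $\{0,1\}$. We say that the agent claims to be active at $t_i$ if $m_{t_i-}=0$, so the claim precedes the signal $\xi_i$. An account is opened at time $0$. At each date $t_i$, $1\le i\le n$, at which it is still open, the following happens.
\begin{itemize}
\item If the agent does not claim to be active, the account is closed.
\item If he does, the account is credited with $\mu h$. Then, with probability $\varepsilon$, a drill of size $M$ is run and the account is closed. Both the coin and the phase are generated from $\xi_i$.
\end{itemize}
The wage is $w_0+Z^*X_T$, plus the credits, minus the penalty if there was a drill.

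\emph{The agent's reply.} We use backward induction. Call \emph{multiplier} at time $t$ the agent's conditional disutility divided by
\[
\exp\big(\gamma_A(c_{t\wedge\tau}-w_0-Z^*X_t-\text{credits earned so far})\big).
\]
Suppose first that output is frozen and the account is open at $t_i$. Closing it gives the multiplier $1$, while claiming to be active gives at least $\delta\varepsilon\bar F_M=1$. So the truth is optimal, and the multiplier of a stopped agent who has had no drill is $1$.

Now consider an active agent who has had no drill, over one period of length $h$. Suppose his multiplier at the end is a constant $f$ if he is still active. By Remark \ref{rem:linear}, the effort $a^*$ is optimal on this period, and his multiplier at its start is
\[
\Tc f=\E^0\big[e^{-\gamma_A\alpha\tau}\1_{\tau\le h}\big]+e^{-(\lambda+\gamma_A\alpha)h}f .
\]
Closing the account at $t_i$ therefore gives him $f_i^0=\Tc^{\,n+1-i}1$. Claiming to be active and continuing truthfully gives him
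\begin{equation}\label{eq:rec}
f_i=\delta(1-\varepsilon)\,\Tc f_{i+1}+\frac{F_M(t_i)}{\bar F_M},\qquad f_{n+1}=1 .
\end{equation}
By Lemma \ref{lem:drill}, for large $M$ we have $F_M(t_i)/\bar F_M\le(1-\delta)f_i^0$ for all $i\le n$. Since $\Tc$ is increasing, induction gives $f_i\le f_i^0$. It is thus optimal to report $m=N$, to use $a^*$ in the absence of a drill, and to use the effort of Lemma \ref{lem:pde} after one.

\emph{Participation.} Let $\sigma_h=h\,\#\{i\le n:t_i\le\tau\}$, so that $\sigma-h\le\sigma_h\le\sigma$. As $M\to\infty$, \eqref{eq:rec} shows that the agent's disutility converges to that of the wage $w_0+Z^*X_T+\mu\sigma_h$. This wage is at least $W^*+\mu h$, so he participates for large $M$.

\emph{The principal's payoff.} Under the above strategy $W\le W^*+2\mu h$, and $L^a_\sigma=L^{a^*}_\sigma$ if there is no drill. Hence
\[
e^{-\gamma_PV}\le e^{2\gamma_P\mu h}\Big(e^{-\gamma_PV^*}+\E^a\big[e^{-\gamma_P(X_T-W^*)}\1_{\rm drill}\big]\Big).
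\]
The event of a drill depends only on $(\tau,\xi)$ and has probability at most $n\varepsilon$. Also $X_T\ge B^a_\sigma-k\omega MT$ and $0<Z^*<1$. Up to a factor independent of $M$, the last expectation is thus at most
\[
\varepsilon\,e^{\gamma_Pk\omega MT}\le\delta^{-1}e^{-\gamma_AM/2}.
\]
It follows that $\limsup_{M\to\infty}\Lc\le2\mu h$. We conclude by letting $n\to\infty$.
\end{proof}

\subsection{Model analysis}

For short horizons, the bound \eqref{eq:lower} has the same order as the loss from ignoring the shutdown date altogether.

\begin{Corollary}
Assume $\kappa\gamma_A>1$, and let $T\to0$ with $\lambda T$ fixed. The infimum of the loss over all arrangements lies between two positive multiples of $T^2$. The same holds for deterministic mechanisms whenever $\mu>0$.
\end{Corollary}

\begin{proof}
The lower bound is \eqref{eq:lower}. For the upper bound, use no messages and pay $Z^*X_T$ plus the constant that makes $y=0$. Then $I=0$ and $\hat J=e^{\gamma_A\mu\sigma}/\E^{R^*}[e^{\gamma_A\mu\sigma}]$. By \eqref{eq:identity} and Hoeffding's lemma,
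\[
\Lc=\frac1{\gamma_P}\log\E^{R^*}[e^{-\gamma_P\mu\sigma}]+\frac1{\gamma_A}\log\E^{R^*}[e^{\gamma_A\mu\sigma}]\le\frac{(\gamma_A+\gamma_P)\mu^2T^2}8 .\qedhere
\]
\end{proof}

All three regimes occur for any pair of risk aversions. If $\gamma_A=\gamma_P=1$, a forecast suffices for $\kappa\le(\sqrt{13}-1)/6\approx0.43$, randomization is needed from there up to $\kappa=1$, and the loss is unavoidable beyond.

These regimes differ from the two regimes of \cite{MV}, which are defined by the sign of the deposit $K_0^*=w^*$. If $w^*\ge0$, then $C\le0$ and so $k\le\gamma_AZ^*<\gamma_A$. The whole region in which the agent receives a positive deposit thus lies in case (iii), where verifying the date has strictly positive value.

\begin{Remark}
Drills use large penalties and effort of both signs. Case (b) of Theorem \ref{th:lower} shows that the loss cannot tend to zero in regime (ii) while effort stays uniformly bounded. We do not study limited liability, and we do not identify an optimal mechanism in regime (iii).
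\end{Remark}

\section{The cost of concealment}\label{sec:lower}

This section proves Theorem \ref{th:lower}. An agent stopped early at some level can imitate an agent stopped late at the same level. We show that if the first is paid little, then so is the second, up to a constant factor in expected disutility.

\subsection{The agent's options after a shutdown}

Fix an arrangement, and let
\[
Y=e^{-\gamma_A(W-w^*-Z^*X_T)},\qquad Y^*=e^{-\gamma_A\mu\sigma}.
\]
Through the message rule, $Y$ is a Borel function of $(B,\tau,\xi,U)$. For $t<T$, let $G_t$ be obtained from $Y$ by setting $\tau=t$ and integrating out the signals published after $t$. Then $G$ is $\mathbb F$-progressive. On $\{\tau<T\}$, $G_\tau$ is the conditional mean of $Y$ given the agent's information at $\tau$.

For $t<T$, let $t^+$ be the first signal date in $(t,T)$, or $T$ if there is none. At a signal date $u$, the bracket $\langle\cdot\rangle_u$ denotes the average over the signal published at $u$, all other variables being fixed.

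\begin{Lemma}\label{lem:D}
There is a field $D_t(x)\in[0,\infty]$, $t<T$, $x\in\R$, which is jointly universally measurable, depends only on the variables generating $\Fc_t$, and satisfies:
\begin{enumerate}
\item $D_t(x)\le D_s(x)$ for $t\le s<t^+$, and $D_t(x)\le\langle D_{t^+}(x)\rangle_{t^+}$ if $t^+<T$;
\item $D_t(B_t)\le G_t$ everywhere, and $D_t(B_t)=G_t<\infty$ holds $dt\otimes\P^0$-almost everywhere.
\end{enumerate}
\end{Lemma}

Here $D_t(x)$ is the least conditional mean of $Y$ that the agent can obtain by inventing the rest of the path from time $t$, when his true output is frozen at $x$. The proof is in the Appendix.

\subsection{A local time inequality}

Let $\ell^x_t$ be the jointly continuous local time of $B$. We use the occupation formula \cite[Chapter VI]{RY}: almost surely, for all Borel $f\ge0$,
\[
\int_0^Tf(t,B_t)\,dt=\int_\R dx\int_0^Tf(t,x)\,d\ell^x_t .
\]
Let $\chi_t$ be the indicator of the event $\{|B_t|\le\sqrt T,\ \ell^{B_t}_t\le\sqrt T\}$. By time reversal and Lévy's identity, $\ell_t^{B_t}$ has the law of $|B_t|$. Chebyshev's inequality then gives
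\begin{equation}\label{eq:chi}
\E^0[\chi_t]\ge\tfrac12\qquad\text{for }t\le T/4 .
\end{equation}

\begin{Lemma}\label{lem:key}
Let $g>0$ and $\varphi(x)=(x-g)^+$. If the mechanism is deterministic, $\varphi(x)=(x-g)^+\wedge1$ is also allowed. Let $\Lambda=1$, or let $\Lambda=\Gamma$ and assume that $\beta>0$ or $|a|\le A$. Then
\begin{equation}\label{eq:key}
\varepsilon_1\,\E^0\Big[\int_0^{T/4}\chi_t\,\Lambda_t\,\varphi(G_t)\,dt\Big]\le\E^0\Big[\int_{T/2}^T\1_{|B_s|\le\sqrt T}\,\Lambda_s\,\varphi(G_s)\,ds\Big].
\end{equation}
The constant $\varepsilon_1>0$ is universal if $\Lambda=1$. Otherwise it depends only on $\beta$, or only on $(A,T_0)$, respectively.
\end{Lemma}

\begin{proof}
Fix $t\le T/4$ such that $D_t(B_t)=G_t<\infty$ almost surely; almost every $t$ qualifies. For $t\le s<T$, put $H_s=\varphi(D_s(B_t))$. Property 1 of Lemma \ref{lem:D} passes from $D$ to $H$: between signal dates because $\varphi$ is nondecreasing, and at signal dates by Jensen's inequality.

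\emph{Step 1: changing the law of the signals.} We build a nonnegative martingale $(M_s)_{s\ge t}$, constant between signal dates, such that $M_t=1$ and
\begin{equation}\label{eq:HM}
H_s\ge H_tM_s\qquad(t\le s<T).
\end{equation}
Suppose this is done before the signal date $u\in(t,T)$. Then $\langle H_u\rangle_u\ge H_tM_{u-}$. If this average is positive and finite, set $M_u=M_{u-}H_u/\langle H_u\rangle_u$. If it is zero, set $M_u=M_{u-}$. If it is infinite, use the first formula with $H_u$ replaced by $H_u\wedge q$, where $q$ is the least integer such that $\langle H_u\wedge q\rangle_u>H_tM_{u-}$. In each case $\langle M_u\rangle_u=M_{u-}$, and \eqref{eq:HM} holds on $[u,u^+)$.

Let $\tilde\P$ have $\P^0$-density $M_{T-}$. It differs from $\P^0$ only through the conditional law of each signal given the past. Hence $B$ is still an $\mathbb F$-Brownian motion under $\tilde\P$. Put
\[
\Phi(x)=\int_{T/2}^T\Lambda_s\,\varphi(G_s)\,d\ell^x_s .
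\]
The measure $d\ell^{B_t}_s$ is carried by $\{s:B_s=B_t\}$, where $\varphi(G_s)\ge H_s$ by property 2. So \eqref{eq:HM} gives
\begin{equation}\label{eq:step1}
\E^0[\Phi(B_t)\mid\Fc_t]\ge\Lambda_t\,\varphi(G_t)\ \tilde\E\Big[\Big(\inf_{t\le s\le T}\frac{\Lambda_s}{\Lambda_t}\Big)\big(\ell^{B_t}_T-\ell^{B_t}_{T/2}\big)\,\Big|\,\Fc_t\Big].
\end{equation}

\emph{Step 2: the level $B_t$ cannot be avoided cheaply.} Define the universal constant $p_0>0$ by $2p_0=\P^0(\ell^0_{3T/4}-\ell^0_{T/2}\ge\sqrt T)$. The interval $[T/2-t,T-t]$ contains $[T/2,3T/4]$. Hence, under $\tilde\P$ and given $\Fc_t$, the local time increment in \eqref{eq:step1} is at least $\sqrt T$ with probability at least $2p_0$.

We claim that the infimum in \eqref{eq:step1} is at least some constant $q_0>0$, outside an event of conditional probability at most $p_0$. If $\Lambda=1$, take $q_0=1$. If $\Lambda=\Gamma$ and $\beta>0$, then
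\[
(\Gamma_s/\Gamma_t)^{-\beta}=\exp\Big(-\beta\int_t^sa_u\,dB_u-\frac{\beta^2}2\int_t^sa_u^2\,du\Big)
\]
is a positive $\tilde\P$-martingale, \emph{whatever the effort}. The maximal inequality gives the claim with $q_0=p_0^{1/\beta}$. If $\Lambda=\Gamma$ and $|a|\le A$, we use $\beta>-1$ and Doob's inequality for $\int a\,dB$, and take $q_0=\exp(-A\sqrt{T_0/p_0}-A^2T_0/2)$.

With $\varepsilon_1=p_0q_0$, we have shown that
\begin{equation}\label{eq:step2}
\E^0[\Phi(B_t)\mid\Fc_t]\ge\varepsilon_1\sqrt T\,\Lambda_t\,\varphi(G_t).
\end{equation}

\emph{Step 3: summing over levels.} Two applications of the occupation formula give
\begin{align*}
\int_0^{T/4}\chi_t\,\Phi(B_t)\,dt&=\int_{|x|\le\sqrt T}\Phi(x)\Big(\int_0^{T/4}\1_{\ell^x_t\le\sqrt T}\,d\ell^x_t\Big)dx\\
&\le\sqrt T\int_{|x|\le\sqrt T}\Phi(x)\,dx=\sqrt T\int_{T/2}^T\1_{|B_s|\le\sqrt T}\,\Lambda_s\,\varphi(G_s)\,ds .
\end{align*}
Take expectations and apply \eqref{eq:step2}.
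\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We apply Lemma \ref{lem:key} with
\[
g=e^{-\gamma_A\mu T/2},\qquad\text{and we set}\qquad g_1=e^{-\gamma_A\mu T/4},\qquad\eta=g_1-g\in(0,1).
\]
Since $\mu>0$, we have $Y^*\le g$ on $\{\tau\ge T/2\}$ and $g_1\le Y^*\le1$ on $\{\tau\le T/4\}$.

Suppose that $\Lc=0$. Then $Y=Y^*$ by Lemma \ref{lem:identity}, so $G_t=e^{-\gamma_A\mu t}$ almost everywhere. With $\Lambda=1$, the right-hand side of \eqref{eq:key} is zero and the left-hand side is positive. This contradiction shows that $\Lc>0$.

To prove \eqref{eq:lower}, we may assume $\Lc\le1$. In cases (a) and (b), take $\Lambda=\Gamma$ and $\varphi(x)=(x-g)^+$. In case (c), take $\Lambda=1$ and $\varphi(x)=(x-g)^+\wedge1$. The constants $K$ may now depend on $A$ in case (b). For every $\mathbb F$-progressive $f\ge0$,
\begin{equation}\label{eq:time}
\E^0\Big[\int_0^Tf_t\,dt\Big]\le\frac{e^{\lambda T}}\lambda\,\E^0[f_\tau\1_{\tau<T}].
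\end{equation}

\emph{Late shutdowns.} Consider the event $\{T/2\le\tau<T,\ |X_T|\le\sqrt T\}$. In cases (a) and (b), on this event,
\[
\Gamma_\sigma(Y-g)^+\le\Gamma_\sigma(Y-Y^*)^+\le K\,\Gamma_\sigma\big(e^{-\gamma_AW}-e^{-\gamma_AW^*}\big)^+,
\]
and $\varphi(G_\tau)$ is at most the conditional mean of $(Y-g)^+$. In case (c), $G_\tau=Y$ and $\varphi(Y)\le(e^\Delta-1)\wedge1\le2(\Delta\wedge1)$. By \eqref{eq:time} and Lemma \ref{lem:stab}, the right-hand side of \eqref{eq:key} is at most $K\lambda^{-1}e^{\lambda T}\sqrt\Lc$ in all cases.

\emph{Early shutdowns.} Both choices of $\varphi$ satisfy $\varphi(x)\ge\eta-(g_1-x)^+$. Therefore
\[
\chi_t\Lambda_t\varphi(G_t)\ge\eta\,\chi_t(\Lambda_t\wedge1)-(g_1-G_t)^+ .
\]
On $\{\tau\le T/4\}$ we have $(g_1-Y)^+\le(Y^*-Y)^+\le\Delta\wedge1$. So $(g_1-G_\tau)^+$ is at most the conditional mean of $\Delta\wedge1$. If moreover $\chi_\tau=1$, then
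\[
\Lambda_\tau\wedge1\ge(\Gamma^*_\tau\wedge1)e^{-\Delta}\ge q_1-\Delta\wedge1,\qquad q_1=e^{-a^*\sqrt{T_0}-(a^*)^2T_0/2}.
\]
By \eqref{eq:chi}, \eqref{eq:time} and Lemma \ref{lem:stab}, the expectation on the left of \eqref{eq:key} is at least
\[
\frac{q_1\eta T}8-K\lambda^{-1}e^{\lambda T}\sqrt\Lc .
\]

Inserting both estimates in \eqref{eq:key} gives $\eta\,\lambda Te^{-\lambda T}\le K\sqrt\Lc$. Finally, $\eta\ge\frac14\gamma_A\mu T\,e^{-\gamma_A\mu T_0/2}$, and \eqref{eq:lower} follows.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:pde}]
On the circle $\R/p\mathbb Z$, consider
\begin{equation}\label{eq:pde}
\partial_tv+\frac12\partial_{xx}v+\frac{k-\gamma_A}2(Z^*+\partial_xv)^2+\frac\lambda{\gamma_A}\big(1-e^{\gamma_A(v+M\psi)}\big)=0,\qquad v(T,\cdot)=-M\psi .
\end{equation}
A semilinear heat equation on a circle, with smooth data and a nonlinearity that is smooth in $(x,v,\partial_xv)$, has a smooth local solution. This solution can be continued as long as its $C^1$ norm stays bounded \cite[Chapter 15, Section 1]{Taylor}.

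Since $\alpha\ge0$, the constant $-2M$ is a subsolution and $(\alpha+\lambda/\gamma_A)(T-t)$ is a supersolution, so $v$ lies between them. The derivative $u=\partial_xv$ solves
\[
\partial_tu+\frac12\partial_{xx}u+(k-\gamma_A)(Z^*+u)\,\partial_xu-\lambda e^{\gamma_A(v+M\psi)}(u+M\psi')=0,\qquad u(T,\cdot)=-M\psi' .
\]
As $|\psi'|\le\omega$, the maximum principle gives $|u|\le\omega M$. The solution $v=v_M$ therefore exists on $[0,T]$.

For any effort $a$, consider the process
\[
\exp\Big(\gamma_A\big(c_{s\wedge\tau}-Z^*X_s-(1-N_s)\,v(s,X_s-\theta)+N_sM\psi(X_s-\theta)\big)\Big),\qquad s\ge t .
\]
By Itô's formula and \eqref{eq:pde}, its relative drift under $\P^a$ is
\[
\frac{\gamma_A\kappa}2\big(a_s-a^*-k\,\partial_xv(s,X_s-\theta)\big)^2(1-N_s).
\]
Its local martingale part is a martingale, because $a$, $v$ and $\partial_xv$ are bounded. The process is thus a submartingale, and a martingale for the stated effort. This proves the lemma.
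\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:D}]
A \emph{position} consists of a time $t<T$, a level $x$, a continuous path on $[0,t]$, the signals published by $t$, and the value of $U$. From a position, two kinds of \emph{moves} are available.
\begin{itemize}
\item Choose $s\in[t,t^+)$ and a continuous extension of the path to $[0,s]$ that ends at $x$. The value of this move is $G_s$, computed along the extension.
\item If $t^+<T$, choose any continuous extension of the path to $[0,t^+]$. The value of this move is $\langle D_{t^+}(x)\rangle_{t^+}$, computed along the extension.
\end{itemize}
We define $D_t(x)$, by backward induction over the signal dates, as the infimum of the values of the available moves.

We use three facts about Borel spaces from \cite[Propositions 7.47, 7.48 and 7.50]{BS}. The infimum of a lower semianalytic function over the sections of an analytic set is lower semianalytic. The integral of such a function against a Borel kernel is lower semianalytic. Such infima admit universally measurable $\varepsilon$-optimal selectors. The first two facts show that $D$ is lower semianalytic, hence universally measurable.

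Along a fixed path, every move available at $s\in[t,t^+)$ is also available at $t$. Following the path itself up to $t^+$ is a move of the second kind. This proves property 1. The move $s=t$ gives $D_t(B_t)\le G_t$.

The contribution of $\{\tau<T\}$ to the agent's disutility is
\begin{equation}\label{eq:contrib}
\int_0^T\lambda e^{-\lambda t}\,\E^0\big[\Gamma_t\,e^{-\gamma_A(w^*+Z^*B_t)}\,G_t\big]\,dt .
\end{equation}
It is finite, so $G<\infty$ almost everywhere. Suppose that for some $\varepsilon>0$ we have $D_t(B_t)+\varepsilon<G_t$ on a Borel set of positions of positive $dt\otimes\P^0$-measure. Let the agent keep his effort, and change his messages only if the shutdown finds him in this set.

In that case he plays successive $\varepsilon/(n+1)$-optimal moves with $x=X_\tau$. They produce an invented path and an invented shutdown date $s$, which he feeds to his original rule $\mathsf m$ in place of $(X,N)$. The invented data agree with the true data before $\tau$, and at each time they depend only on his information at that time. The new messages are therefore càdlàg and non-anticipative. The finitely many selectors can be replaced, one after the other, by Borel maps that agree with them almost surely. On the null set where such a map returns an unavailable move, he extends the path by a constant. This defines a strategy.

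The new strategy replaces $G_t$ in \eqref{eq:contrib} by at most $D_t(B_t)+\varepsilon$ on the chosen set, and changes nothing elsewhere. It strictly lowers the agent's disutility, which contradicts optimality. Property 2 follows.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Becker} G. S. Becker. Crime and punishment: an economic approach. \emph{Journal of Political Economy} 76, 1968.

\bibitem{BS} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem{BCT} A. Bonatti, D. Cetemen and J. Toikka. Optimal project management. arXiv:2609.35238, 2026.

\bibitem{CWZ} J. Cvitanić, X. Wan and J. Zhang. Optimal compensation with hidden action and lump-sum payment in a continuous-time model. \emph{Applied Mathematics and Optimization} 59, 2009.

\bibitem{DPS} R. Deb, M. M. Pai and M. Said. Evaluating strategic forecasters. \emph{American Economic Review} 108, 2018.

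\bibitem{Dye} R. A. Dye. Communication and post-decision information. \emph{Journal of Accounting Research} 21, 1983.

\bibitem{FTWZ} F. Z. Feng, C. R. Taylor, M. M. Westerfield and F. Zhang. Setbacks, shutdowns, and overruns. \emph{Econometrica} 92, 2024.

\bibitem{GT} B. Green and C. R. Taylor. Breakthroughs, deadlines, and self-reported progress: contracting for multistage projects. \emph{American Economic Review} 106, 2016.

\bibitem{HM} B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55, 1987.

\bibitem{LRTY} Y. Lin, Z. Ren, N. Touzi and J. Yang. Random horizon principal-agent problems. arXiv:2002.10982, 2020.

\bibitem{Madsen} E. Madsen. Designing deadlines. \emph{American Economic Review} 112, 2022.

\bibitem{MV} J. Martin and S. Villeneuve. A class of explicit optimal contracts in the face of shutdown. arXiv:2102.00001, 2021.

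\bibitem{MV2} J. Martin and S. Villeneuve. Risk-sharing and optimal contracts with large exogenous risks. \emph{Decisions in Economics and Finance} 46, 2023.

\bibitem{MR} N. D. Melumad and S. Reichelstein. Value of communication in agencies. \emph{Journal of Economic Theory} 47, 1989.

\bibitem{Mirrlees} J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies} 66, 1999.

\bibitem{MP} D. Mookherjee and I. Png. Optimal auditing, insurance, and redistribution. \emph{Quarterly Journal of Economics} 104, 1989.

\bibitem{Rahman} D. Rahman. But who will monitor the monitor? \emph{American Economic Review} 102, 2012.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

\bibitem{Taylor} M. E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}. Second edition, Springer, 2011.

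\bibitem{VMS} F. Varas, I. Marinovic and A. Skrzypacz. Random inspections and periodic reviews: optimal dynamic monitoring. \emph{Review of Economic Studies} 87, 2020.

\end{thebibliography}

\end{document}
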